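# On the Fractional Routing of Acyclic $k$-pair Networks — Four Underlying Networks for Two Pairs, No Finite Family for Five

Claude

*Autonomous unpublished manuscript*

**Abstract**

An acyclic 2-pair unicast network with unit capacities and unit rates is solvable by network coding exactly when it contains one of four small networks. We ask what becomes of this characterization when coding is replaced by fractional routing. For two pairs, we show that the routable acyclic networks are again described by four networks: two disjoint paths, a double butterfly and two double grails. For five or more pairs, no finite family describes the routable acyclic networks, because the number of pieces into which a message must be split is unbounded. If directed cycles are allowed, this number is at most two for two pairs and is unbounded for three. It can be exponential in the number of links, for three pairs with cycles and for six pairs without. Hence Seymour's bound on the denominators of undirected unit-demand flows has no directed analogue. The acyclic cases of three and four pairs remain open.

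## I. INTRODUCTION

A basic question about a network flow is how finely it has to be split. For one source and one sink with integer capacities, no splitting is needed [1]. For two commodities in an undirected network, halves suffice [2]. Beyond this, denominators can be arbitrarily large. This happens for three undirected commodities [3] and for two directed ones, whose flow problem is as general as linear programming [4]. Hirai and Koichi [5] classified the directed weighted multiflow problems with unbounded denominators. In these results the number of terminals is fixed, but the total flow is allowed to grow.

The $k$-pair unicast problem is different, since it asks for just $k$ flows of unit rate. For undirected networks, Seymour [6] proved that for each $k$ one denominator serves for all feasible instances. For directed acyclic networks with coding, Wang and Shroff [7] and Cai, Letaief, Fan and Feng [8] showed that a 2-pair network is solvable if and only if it contains two disjoint paths, a butterfly, or one of two grails; see also [9]. In [8] such a list is called a *minimum available family*. That paper asks for these families for more pairs under coding, and for undirected networks under fractional routing.

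In this paper, we consider the remaining combination, which does not seem to have been studied: *do directed $k$-pair networks have a finite available family under fractional routing?* All capacities and rates are one. The results are as follows.

1) A routable 2-pair network, acyclic or not, has a half-integral routing. An acyclic 2-pair network is routable if and only if it contains one of four explicit networks (Theorems 3.2 and 3.4).
2) For every $k\ge5$, routable acyclic $k$-pair networks need unbounded denominators, and so have no finite available family. When cycles are allowed, the same holds for every $k\ge 3$ (Theorem 4.6).
3) For $k\ge 3$ with cycles, and for $k\ge6$ without, the denominator can be exponential in the number of links. For fixed $k$, this is optimal up to the constant in the exponent.

We know of no earlier example of unbounded denominators with integer capacities and fixed integer demands. Our examples are all solved by a binary code with three additions (Corollary 4.7). Thus coding can shorten the block length exponentially on a network where routing already attains the full rates.

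The construction has two steps. First, we build a network in which one link can carry a positive flow, but only an exponentially small one. Second, we attach a part that is routable only if this flow is positive. Steep tradeoffs between commodities were also used by Krauthgamer and Mosenzon [10], in undirected networks with growing demands. The 2-pair analysis uses the $\mathcal A$-sets of [8] and an idea from Thomassen's work on disjoint paths [11].

Section II fixes the notation. Section III determines the structure of routable 2-pair networks. Section IV treats more pairs, and Section V concludes.

## II. PRELIMINARIES

### A. $k$-pair Networks and Fractionality

A *$k$-pair network* $\mathcal N$ is a finite directed graph with unit-capacity links, sources $s_1,\dots,s_k$ and sinks $t_1,\dots,t_k$. Parallel links are allowed. As in [8], $s_i$ is incident only with an out-link $S(i)$, and $t_i$ only with an in-link $T(i)$. These $2k$ links are distinct. Acyclicity is assumed only where stated.

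A *routing* gives nonnegative weights of total one to the $s_i$-$t_i$ paths, for each session $i$. The *load* of a link is the total weight of the paths through it, and must be at most one. A link is *filled* by session $i$ if it lies on all the positive-weight paths of that session. No other session can then use it.

We call $\mathcal N$ *routable* if it has a routing. Its *fractionality* $D(\mathcal N)$ is the least positive integer $D$ for which some routing has all weights in $\frac1D\mathbb Z$. Equivalently, $D$ is the least block length at which the problem can be solved by forwarding symbols.

*Proposition 2.1:* A routable $k$-pair network with $m$ links has $D(\mathcal N)\le 3^{km/2}$.

*Proof:* Use one nonnegative flow variable for each session and link. Each variable occurs, with coefficient $\pm1$, in at most two conservation equations and one capacity inequality. By Cramer's rule, a vertex of this polytope has a common denominator equal to a subdeterminant of order at most $km$. Hadamard's inequality bounds it by $3^{km/2}$. Decomposing the flows into paths and discarding cycles preserves the denominator. ∎

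### B. Underlying Networks and Available Families

We say that $\mathcal N$ *contains* $\mathcal N_0$ if the nodes of $\mathcal N_0$ can be mapped to nodes of $\mathcal N$, respecting the terminals, and its links to pairwise link-disjoint paths joining the images of their ends. This is Definition 3.1 of [8], with empty paths explicitly allowed.

An *available family* for a class of networks is a set of routable members of the class such that every routable member contains one of them.

*Proposition 2.2:* If a class has a finite available family, then its routable members have bounded fractionality.

*Proof:* Suppose that $\mathcal N$ contains a routable network $\mathcal N_0$. Replace each link of $\mathcal N_0$ by its image, and shorten walks to paths. This carries a routing of $\mathcal N_0$ to one of $\mathcal N$, so $D(\mathcal N)\le D(\mathcal N_0)$. ∎

### C. Gate Graphs and Lengths

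A *gate graph* is a directed graph whose vertices are called *gates*. They include gates $S(i)$ without in-arcs and $T(i)$ without out-arcs. It represents the network in which each gate is a link with its own two ends, and each arc $g\to g'$ is a link from the head of $g$ to the tail of $g'$. Only the loads of gates need to be checked. We identify a gate graph with its network and write paths as sequences of gates.

We use the easy direction of linear programming duality in the following form. Give each gate a length $\ell(g)\ge0$, and fix numbers $L_1,\dots,L_k$. The *excess* of a path $P$ of session $i$ is $\operatorname{ex}(P)=\ell(P)-L_i$. Since all loads are at most one, every routing $w$ satisfies

$$\sum_P w(P)\operatorname{ex}(P)\ \le\ \sum_g\ell(g)-\sum_{i=1}^kL_i. \tag{1}$$

## III. NETWORK STRUCTURE ANALYSIS

In this section $k=2$. When an $s_i$-$t_i$ path exists, let $\mathcal A_{i,i}(\mathcal N)$ be the set of links lying on all such paths. This is the $\mathcal A$-set of [8]. Under routing, these sets have to be computed repeatedly.

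*Algorithm 3.1:* (Checking the routability of a 2-pair network.)

(1) Set $B_1=B_2=\emptyset$.

(2) For $i=1,2$ in turn, do the following. If $\mathcal N\setminus B_{3-i}$ has no $s_i$-$t_i$ path, reject. Otherwise set $B_i=\mathcal A_{i,i}(\mathcal N\setminus B_{3-i})$.

(3) If neither set changed, accept. Otherwise return to (2).

*Theorem 3.2:* A 2-pair network, possibly with cycles, is routable if and only if Algorithm 3.1 accepts. In that case $D(\mathcal N)\le2$.

*Proof:* The sets only grow, so the algorithm stops. By induction, every routing fills $B_i$ with session $i$. Hence rejection is correct.

Suppose that the algorithm accepts. In $\mathcal N\setminus B_{3-i}$, give capacity two to the links of $B_i$ and capacity one to the others. Every $s_i$-$t_i$ cut then has capacity at least two. So there are two $s_i$-$t_i$ paths that avoid $B_{3-i}$ and share only links of $B_i$. Giving each of the four paths weight $1/2$ yields a routing. ∎

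We now define four gate graphs by listing paths. The arcs are the consecutive pairs in these paths.

| Network | Session 1 | Session 2 |
|---|---|---|
| $\mathcal F_a$ (disjoint paths) | $S(1),T(1)$ | $S(2),T(2)$ |
| $\mathcal F_b$ (double grail) | $S(1),c,c',y,T(1)$ and $S(1),x,c',c'',T(1)$ | $S(2),c,x,T(2)$ and $S(2),y,c'',T(2)$ |
| $\mathcal F_d$ (double butterfly) | $S(1),c,y,T(1)$ and $S(1),x,c',T(1)$ | $S(2),c,x,T(2)$ and $S(2),y,c',T(2)$ |

The network $\mathcal F_c$ is $\mathcal F_b$ with the sessions exchanged. Splitting each session equally over its listed paths shows that all four are routable.

The next lemma is a special case of the planarity phenomenon found by Thomassen [11]. We prove the form that we need.

*Lemma 3.3:* Let $\Gamma$ be an acyclic 2-pair gate graph without parallel arcs. Suppose that all gates except the $S(i)$ have in-degree two, and all gates except the $T(i)$ have out-degree two. Suppose also that there are no gate-disjoint $S(1)$-$T(1)$ and $S(2)$-$T(2)$ paths.

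Then each gate can be given a *type* in $\{1,2,3\}$, with $S(1),T(2)$ of type 1 and $S(2),T(1)$ of type 3, such that the arcs split into four paths, called *tracks*. Track $i$ visits exactly the gates of types $i-1$ and $i$.

*Proof:* Fix a topological order with the $S(i)$ first and the $T(i)$ last.

Any two distinct gates have disjoint paths to $T(1)$ and $T(2)$, in some order. To see this, put a pebble on each gate, and repeatedly move the earlier pebble to an out-neighbor not occupied by the other. All vacated gates precede both pebbles, so the two traces are disjoint.

Let $U$ be an initial segment of the order containing both $S(i)$ and neither $T(i)$. Exactly four arcs leave $U$. Call an ordering $\alpha_1,\dots,\alpha_4$ of them, with tails $u_1,\dots,u_4$, *proper* if:

- equal tails are consecutive; and
- whenever $i<j$ and $u_i\ne u_j$, there are disjoint $S(1)$-$u_i$ and $S(2)$-$u_j$ paths.

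Exchanging two arcs with the same tail preserves properness. Initially, list the two arcs of $S(1)$ before those of $S(2)$.

Let the next gate $v$ be different from the $T(i)$, and let it be entered by $\alpha_i$ and $\alpha_l$, with $i<l$. Suppose that $i<j<l$ and $u_j\notin\{u_i,u_l\}$, and let $w\ne v$ be the head of $\alpha_j$. Using $\alpha_i,\alpha_j$, we link $(S(1),S(2))$ disjointly to $(v,w)$. Using $\alpha_j,\alpha_l$, we link it to $(w,v)$. Continue from $v$ and $w$ by the pebble argument. One of the two linkages then gives the forbidden pair of paths.

Hence, after exchanging arcs with equal tails, we have $l=i+1$. Give $v$ type $i$, and replace $\alpha_i,\alpha_{i+1}$ by its out-arcs. The ordering remains proper. Indeed $u_i\ne u_{i+1}$, so any other $u_j$ differs from one of them, and the corresponding linkage extends to $v$.

When only the $T(i)$ remain, an arc to $T(1)$ can precede an arc to $T(2)$ only if their tails agree. After further exchanges, $\alpha_1,\alpha_2$ end at $T(2)$, and $\alpha_3,\alpha_4$ end at $T(1)$.

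Each exchange can be regarded as made when the common tail was processed. Every arc then has a fixed position, and the arcs in position $i$ form track $i$. ∎

*Theorem 3.4:* An acyclic 2-pair network is routable if and only if it contains $\mathcal F_a$, $\mathcal F_b$, $\mathcal F_c$ or $\mathcal F_d$.

*Proof:* Sufficiency follows as in Proposition 2.2. Suppose that $\mathcal N$ is routable and does not contain $\mathcal F_a$. By Theorem 3.2, there are four paths, two per session, with each link on at most two of them. Choose them with the fewest links in their union.

Call a maximal run of consecutive links common to two of the paths a *knot*. Form a graph $\Gamma$ whose gates are the knots. It has one arc for each section of a path between consecutive knots; such a section may be empty. The links $S(i),T(i)$ lie in four different knots, since otherwise the two paths of one session coincide and avoid the other session. We name these knots after their terminal links.

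Knots and sections are pairwise link-disjoint, so $\mathcal N$ contains $\Gamma$. Moreover, $\Gamma$ has no parallel arcs. Two parallel sections cannot both be empty, by the maximality of knots. By acyclicity both are then nonempty, and replacing one by the other would reduce the union. Thus Lemma 3.3 applies.

Since there are no parallel arcs, any two gates of type 1 are separated in the topological order by a gate of type 2. The same holds for type 3. Likewise, any two gates of type 2 are separated by a gate of another type. Tracks 1 and 4 both have internal gates, because no arc joins $S(1)$ to $T(2)$ or $S(2)$ to $T(1)$.

Let $c_1,\dots,c_r$ be the gates of type 2, in order. Then $c_1$ is entered from both $S(i)$, and $c_r$ leads to both $T(i)$. Every other internal gate lies in a *gap* between some $c_i$ and $c_{i+1}$, with an arc from the former and an arc to the latter. A gap holds either one gate, or one gate of each of the types 1 and 3. In the second case we call it *full*. If it is not full, there is also an arc $c_i\to c_{i+1}$.

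1) *Some gap is full.* Let the first full gap follow $c_i$, and let it hold $x$ of type 1 and $y$ of type 3. Let $j>i$ be least such that $j=r$ or the gap after $c_j$ is full. Let $x'$ and $y'$ be the out-neighbors of $c_j$ on tracks 1 and 4.

   Map the gates $c,c'$ of $\mathcal F_d$ to the paths $c_1,\dots,c_i$ and $c_{i+1},\dots,c_j$. Map $T(2)$ to track 1 from $x'$ onward, and $T(1)$ to track 4 from $y'$ onward. The earlier parts of these tracks supply $S(1)\to x\to T(2)$ and $S(2)\to y\to T(1)$. The remaining arcs are present in $\Gamma$, so we obtain $\mathcal F_d$.

2) *No gap is full.* Both types occur, so some $c_i$ lies between two gaps of different types. Map $c,c',c''$ to the path $c_1,\dots,c_{i-1}$, the gate $c_i$, and the path $c_{i+1},\dots,c_r$. With the gates in these two gaps and tracks 1 and 4, we obtain $\mathcal F_b$ if the earlier gap has type 1, and $\mathcal F_c$ otherwise. ∎

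*Proposition 3.5:* None of the four networks contains another.

*Proof:* In $\mathcal F_b$ and $\mathcal F_d$, give length one to the four gates listed for both sessions, and length zero to the rest. Every session path has length at least two. So a routing uses only paths of length two, and loads these four gates fully.

In $\mathcal F_d$ these are the listed paths. In $\mathcal F_b$, session 1 fills $c'$, which confines session 2 to its listed paths. In both cases, the four load equations force the flow of each session on each link to be that of the listed routing.

The links filled by session 1 form three separate paths in $\mathcal F_b$, and at most two in each other network. The images of two paths cannot cover three, so $\mathcal F_b$ contains none of the others. The same holds for $\mathcal F_c$.

The network $\mathcal F_d$ has no integral routing. Unlike $\mathcal F_b$ and $\mathcal F_c$, it has no node that carries all of one session and lies on a source-sink path of the other. So it contains none of the others. Finally, only $\mathcal F_a$ lacks an $s_1$-$t_2$ path. ∎

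## IV. FRACTIONALITY ANALYSIS

### A. Networks with a Nearly Blocked Link

*Definition 4.1:* An *$(\varepsilon,\delta)$-attenuator*, where $\varepsilon>0$, is a gate graph with an *outlet* $o$ and a *tap* $z$ satisfying the following conditions.

1) The in-neighbors of $T(1)$ are $o$ and $z$, and these gates have no other out-neighbors.
2) Some routing puts load $\varepsilon$ on $z$.
3) Every routing puts load at most $\delta$ on $z$.

We describe attenuators by disjoint *main paths* $W_1,\dots,W_k$ and by *detours*. A detour of session $p$ is a sequence of gates that starts and ends on $W_p$. Taking it means following $W_p$ with the section between its ends replaced. The arcs are exactly the consecutive pairs in the main paths and detours. A routing may use any paths formed by these arcs. We apply (1) with $L_p=\ell(W_p)$.

*Lemma 4.2:* For every $n\ge1$, there is a 3-pair $(2^{-n},2^{-n})$-attenuator with $O(n)$ links, in which cycles are allowed.

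*Proof:* Take a spare gate $b_0$ and the main paths

$$\begin{aligned}
W_1&=(S(1),a_0^1,\dots,a_{n-1}^1,o,T(1)),\\
W_2&=(S(2),a_0^2,\dots,a_{n-1}^2,T(2)),\\
W_3&=(S(3),b_n,\dots,b_1,T(3)).
\end{aligned}$$

Give these gates $a_j^p$ and $b_j$, including $b_0$, length $2^j$. All other gates have length zero. We also write $a_{-1}^p=S(p)$, $a_n^1=o$, $a_n^2=T(2)$ and $b_{n+1}=S(3)$. For $0\le j<n$, add the detours

- $(a_{j-1}^p,b_j,a_{j+1}^p)$ for sessions $p=1,2$;
- $(b_{j+2},a_j^1,a_j^2,b_j)$ for session 3, with $T(3)$ in place of $b_0$ when $j=0$.

Finally, add the detour $(a_{n-1}^1,b_n,z,T(1))$ for session 1.

Give weight $2^{-j-1}$ to each detour of index $j$, weight $2^{-n}$ to the tap detour, and the remaining weight to the main paths. Each $a_j^p$ loses $2^{-j-1}$ of its own session and gains the same amount of session 3. Each $b_j$ with $1\le j\le n$ loses and gains $2^{-j}$, and $b_0$ has load one. So this is a routing.

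We claim that no path has negative excess. No arc raises a subscript by more than one. Hence a path of session 1 or 2 meets every subscript $0,\dots,n-1$, and has length at least $2^n-1=L_1=L_2$. If it uses $z$, it also contains $b_n$, so its excess is at least $2^n$.

For session 3, put $b_r,a_{r-1}^1,a_{r-1}^2$ on level $r$, and $T(3)$ on level zero. An arc descends by at most one level. For $1\le r\le n$, a descending arc enters level $r$ at $b_r$ or $a_{r-1}^1$, and leaves it at $b_r$ or $a_{r-1}^2$. So a path of session 3 contains $b_r$, or both $a_{r-1}^1$ and $a_{r-1}^2$. Its length is at least $\sum_{r=1}^n2^r=L_3$.

The right side of (1) is $\ell(b_0)=1$. Therefore the load of $z$ is at most $2^{-n}$. ∎

This construction relies on main paths running in opposite directions. To remove the cycles, we place one group of gates entirely before the other. A detour then skips a long section of its main path, and more sessions are needed to keep its excess nonnegative.

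For $n\ge1$, define a 5-pair gate graph $\mathcal M_n$ as follows. It has *rows*

$$a_j=(a_j^3,a_j^4,a_j^5)\quad(0\le j\le n),\qquad b_j=(b_j^1,b_j^2,b_j^3)\quad(0\le j<n),$$

and further gates $\sigma,o_1,o_2,z$. The superscript of a gate is the session whose main path contains it:

$$\begin{aligned}
W_p&=(S(p),b_0^p,\dots,b_{n-1}^p,o_p,T(p)), &&p=1,2,\\
W_3&=(S(3),a_n^3,\dots,a_0^3,b_0^3,\dots,b_{n-1}^3,T(3)),\\
W_p&=(S(p),a_n^p,\dots,a_0^p,T(p)), &&p=4,5.
\end{aligned}$$

The lengths in row $a_j$ are $4^j(2,3,3)$, and those in row $b_j$ are $4^j(6,6,4)$. We set $\ell(\sigma)=3$, and give all other gates length zero.

We also write $a_{n+1}^p=S(p)$, $b_n^1=o_1$, $b_n^2=o_2$ and $b_n^3=T(3)$. The detours are listed below, with $0\le j<n$.

| Through | Session | Detour |
|---|---|---|
| $\sigma$ | $3$ | $a_1^3,\ \sigma,\ b_0^3$ |
| $\sigma$ | $p=4,5$ | $a_1^p,\ \sigma,\ T(p)$ |
| $a_j$ | $p=1,2$ | $S(p),\ a_j^3,\ a_j^4,\ a_j^5,\ b_{j+1}^p$ |
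| $a_j$ | $3$ | $a_j^3,\ a_j^4,\ a_j^5,\ b_{j+1}^3$ |
| $b_j$ | $3$ | $a_{j+2}^3,\ b_j^1,\ b_j^2,\ b_j^3$ |
| $b_j$ | $p=4,5$ | $a_{j+2}^p,\ b_j^1,\ b_j^2,\ b_j^3,\ T(p)$ |
| $z$ | $1$ | $S(1),\ a_n^5,\ z,\ T(1)$ |

The graph is acyclic. A topological order consists of the $S(p)$, then $a_n,\dots,a_0,\sigma,b_0,\dots,b_{n-1}$, then $o_1,o_2,z$, and finally the $T(p)$.

*Lemma 4.3:* The following statements hold in $\mathcal M_n$.

1) For $p,q\in\{1,2\}$, every $S(p)$-$o_q$ path that is not a section of $W_p$ has length at least $L_p+2$.
2) Every path of session 3, 4 or 5 has nonnegative excess.
3) Every path of session 1 through $z$ has excess greater than $4^n$.
4) $\mathcal M_n$ is a $(3^{-2n-1},\,3\cdot4^{-n})$-attenuator with outlet $o_1$.

*Proof:* 1) We have $L_1=L_2=2\cdot4^n-2$. Let $b_i^q,\dots,b_n^q$ be the longest final section of the path of this form. Its length is $2\cdot4^n-2\cdot4^i$, so we must find length $2\cdot4^i$ earlier on the path.

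The preceding gate is not $S(q)$, since the path is not a section of $W_p$. It is therefore $b_i^1$ with $i<n$, a gate of row $a_{i+2}$ with $i+2\le n$, or $a_{i-1}^5$. In the first two cases, that gate alone is long enough. In the last case, the path contains either all of row $a_{i-1}$, of length $8\cdot4^{i-1}$, or a gate of row $a_i$, of length at least $2\cdot4^i$.

2) These sessions cannot use $o_1$, $o_2$ or $z$. Let $a_{n+1}^p,\dots,a_i^p$ be the longest initial section of the path of this form.

*Let $p\in\{4,5\}$.* The rest of $W_p$ has length $4^i-1$, so we may assume $i\ge1$. There are three possibilities for the next gate.

- It is $\sigma$. Then $i=1$, and $\ell(\sigma)=4^i-1$.
- It is $a_i^5$, or lies in row $b_{i+1}$ with $i+1<n$. Then its length exceeds $4^i$.
- It is $b_{i-2}^1$. Then the path contains all of row $b_{i-2}$, or a gate of row $b_{i-1}$ with $i-1<n$. Either contributes at least $4^i$.

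*Let $p=3$.* Let $b_l^3,\dots,b_n^3$ be the longest final section of this form. The part of $W_3$ between the initial and final sections has length

$$M=\tfrac23(4^i-1)+\tfrac43(4^l-1).$$

Once the path reaches a gate $b_j^3$, it must follow $W_3$ to the end. There are four possibilities for the gate after $a_i^3$.

- It is $b_0^3$. Then the path is $W_3$.
- It is $\sigma$. Then $i=1$, $l=0$ and $M=2<\ell(\sigma)$.
- It is $b_{i-2}^1$. Then the gate before $b_l^3$ is $b_l^2$, and $l\ge i-2$. These two gates contribute
$$6\cdot4^{i-2}+6\cdot4^l\ \ge\ \tfrac{32}{3}\,4^{i-2}+\tfrac43\,4^l\ >\ M.$$
- It is $a_i^4$, of length $3\cdot4^i$. Then the gate before $b_l^3$ is $\sigma$ (with $l=0$), or $b_l^2$, or $a_{l-1}^5$ (with $l-1\le i$). In the first two cases, the two gates clearly contribute more than $M$. In the third, they contribute
$$3\cdot4^i+3\cdot4^{l-1}\ \ge\ \tfrac23\,4^i+\tfrac{16}{3}\,4^{l-1}\ >\ M.$$

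3) Such a path contains $a_n^5$, whose length is $3\cdot4^n>L_1+4^n$.

4) The right side of (1) is $\ell(\sigma)=3$. By 1)–3), the load of $z$ is at most $3\cdot4^{-n}$.

For the required routing, number the *stations* $\sigma,a_0,b_0,a_1,b_1,\dots,a_{n-1},b_{n-1}$ from $1$ to $2n+1$. Give weight $3^{-r}$ to each of the three detours through station $r$, and weight $3^{-2n-1}$ to the tap detour. Each session spends less than one in this way, and the remainder goes on its main path.

The load of $\sigma$ is one. Now take a gate of station $r+1$. Its own session has a detour through station $r$ that avoids it, freeing capacity $3^{-r}$. The other sessions add at most $3\cdot3^{-r-1}$. Similarly, the detour of session 5 through $b_{n-1}$ makes room for the tap detour on $a_n^5$. So all loads are at most one. ∎

### B. Forcing the Tap to Be Used

An attenuator can still be routed integrally along its main paths. We remove this option by making two sessions cross on a chain of gates.

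*Lemma 4.4:* Let $\mathcal M$ be a $k$-pair $(\varepsilon,\delta)$-attenuator with $k\ge2$. There is a routable $k$-pair network $\mathcal N$, with $O(1+\log(1/\varepsilon))$ more links, such that $D(\mathcal N)\ge1/\delta$. If $\mathcal M$ is acyclic and has no path from $S(k)$ to $o$, then $\mathcal N$ is acyclic.

*Proof:* Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers, and take the least $r\ge4$ with $F_r\varepsilon\ge1$. Delete the arc $o\to T(1)$, and rename the old gate $S(k)$ as $u$. Let $h_0$ be a new gate $S(k)$, let $h_1=o$, and add gates $h_2,\dots,h_r$. Add the arcs

- $h_t\to h_{t+1}$ and $h_t\to h_{t+2}$, whenever both ends exist;
- $h_t\to u$ for odd $t$, and $h_t\to T(1)$ for even $t\ge2$.

Any new cycle would contain a $u$-$o$ path of $\mathcal M$, which proves the last assertion. Say that session $k$ *owns* the even gates $h_t$, and session 1 the odd ones.

We first route $\mathcal N$. Start from a routing of $\mathcal M$ with tap load $\varepsilon$. Let $1-d_t$ be the flow of the owner through $h_t$, so that $d_0=0$ and $d_1=\varepsilon$. From $h_t$, the owner sends $\min(1-d_t,d_{t+1})$ through $h_{t+1}$ and then out of the chain. Session 1 leaves to $T(1)$, and session $k$ to $u$. The rest goes to $h_{t+2}$.

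This respects the capacities and gives $d_{t+2}=\min(1,d_t+d_{t+1})$. Hence $d_t=\min(1,F_t\varepsilon)$. In particular $d_r=d_{r+1}=1$, so all flow leaves the chain by $h_r$.

Now take any routing of $\mathcal N$. Session $k$ fills $u$, and session 1 fills $T(1)$. These are the only exits from the chain. So no other session enters the chain, and session $k$ does not return to it after $u$. Deleting the path sections in the chain, and restoring $o\to T(1)$, gives a routing of $\mathcal M$. Thus the tap load is at most $\delta$.

Suppose that the tap load is zero. Then $h_0$ and $h_1$ are filled by their owners. If $h_t$ and $h_{t+1}$ are filled by their owners, then every out-neighbor of $h_t$ except $h_{t+2}$ is filled by the other session. So $h_{t+2}$ is filled by its owner too. At $t=r-1$ the flow has nowhere to go, a contradiction.

The tap load therefore lies in $(0,\delta]$, which gives $D(\mathcal N)\ge1/\delta$. ∎

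To keep $\mathcal M_n$ acyclic, we apply Lemma 4.4 with an added sixth session. A longer chain avoids the need for it.

*Lemma 4.5:* For every $n\ge1$, there is a routable acyclic 5-pair network $\mathcal N$ with $O(9^n)$ links and $D(\mathcal N)\ge4^n/3$.

*Proof:* Let $N=3^{2n+1}$. In $\mathcal M_n$, delete the arcs $o_1\to T(1)$ and $o_2\to T(2)$. Put $h_1=o_1$ and $h_2=o_2$, and add gates $h_3,\dots,h_{2N+1}$ of length zero. Add the arcs

$$h_t\to h_{t+2}\ \ (1\le t<2N),\qquad h_t\to h_{t+1}\ \ (2\le t\le2N),$$

together with $h_{2N}\to T(1)$ and $h_{2N+1}\to T(2)$. The result is acyclic.

Use the routing of Lemma 4.3, whose tap load is $1/N$. A path in the chain *switches at $t$* if it uses $h_t\to h_{t+1}$ and otherwise takes steps of two. Split session 2 into $N$ parts of weight $1/N$, switching at $2,4,\dots,2N$. Split the flow at $o_1$ into $N-1$ such parts, switching at $3,5,\dots,2N-1$.

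For $1\le i\le N$, the gate $h_{2i}$ carries $(N-i+1)+(i-1)=N$ parts, and $h_{2i+1}$ carries $i+(N-i)=N$ parts. So $\mathcal N$ is routable.

Keep the numbers $L_p$ of $\mathcal M_n$. By Lemma 4.3, all excesses in $\mathcal N$ are nonnegative, even for paths that use the outlet of the other session. The right side of (1) is still $3$, so the tap load is at most $3\cdot4^{-n}$.

Suppose that the tap load is zero. Then every used path of sessions 1 and 2 meets each pair $\{h_t,h_{t+1}\}$. Their total weight is two, so each meets every pair exactly once, and never changes parity. Hence session 1 passes through $o_2$, and session 2 through $o_1$. By item 1) of Lemma 4.3, the left side of (1) is at least $4$, a contradiction.

The tap load therefore lies in $(0,3\cdot4^{-n}]$. ∎

We can now state the main result.

*Theorem 4.6:* For each fixed $k$ in the ranges below, there is a constant $c>0$ and there are routable $k$-pair networks $\mathcal N$ with an arbitrarily large number $m$ of links such that:

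1) for $k\ge3$, with cycles allowed, $D(\mathcal N)\ge2^{cm}$;
2) for $k\ge5$, $\mathcal N$ is acyclic and $D(\mathcal N)\ge c\,m^{\log_3 2}$;
3) for $k\ge6$, $\mathcal N$ is acyclic and $D(\mathcal N)\ge2^{cm}$.

Consequently, there is no finite available family under fractional routing for the acyclic $k$-pair networks when $k\ge5$, or for all directed $k$-pair networks when $k\ge3$.

*Proof:* Adding an isolated session does not change the fractionality, so it suffices to treat the smallest $k$ in each item.

Item 1) follows from Lemmas 4.2 and 4.4, and item 2) from Lemma 4.5. For item 3), add an isolated sixth session to $\mathcal M_n$ and apply Lemma 4.4. The result is acyclic, has $O(n)$ links, and has fractionality at least $4^n/3$.

The last assertion follows from Proposition 2.2. ∎

*Corollary 4.7:* Each network constructed for Theorem 4.6 has a binary linear coding solution of block length one. It uses three additions and an acyclic set of links.

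*Proof:* Forward each message along its main path. The first two gates of the chain then carry different message bits $X$ and $Y$. Let each of the next three gates carry the sum of the two before it. They carry $X+Y$, $X$ and $Y$, so both messages have changed parity. Forward each along its new parity to the exit of its session. ∎

## V. CONCLUSIONS AND DISCUSSIONS

For two unit-rate pairs in an acyclic network, fractional routing has a characterization parallel to the one for coding. The disjoint paths remain, and the butterfly and the two grails are each replaced by a doubled version. For five or more pairs no finite characterization by underlying networks exists.

For directed networks with cycles allowed, the threshold for fractionality is exact. It is at most two for two pairs, while its worst case is $2^{\Theta(m)}$ for every fixed $k\ge3$. This contrasts with undirected networks, where it is bounded for every fixed $k$ [6].

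For acyclic networks we have not found the exact threshold. We do not know whether three or four pairs admit a finite available family, or even bounded fractionality. It is also open whether five pairs suffice for exponential fractionality without cycles.

## REFERENCES

[1] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[2] T. C. Hu, "Multi-commodity network flows," *Operations Research*, vol. 11, pp. 344–360, 1963.

[3] M. V. Lomonosov, "Combinatorial approaches to multiflow problems," *Discrete Applied Mathematics*, vol. 11, pp. 1–93, 1985.

[4] A. Itai, "Two-commodity flow," *Journal of the ACM*, vol. 25, pp. 596–611, 1978.

[5] H. Hirai and S. Koichi, "On duality and fractionality of multicommodity flows in directed networks," arXiv:1006.5520, 2010.

[6] P. Seymour, "Criticality for multicommodity flows," *Journal of Combinatorial Theory, Series B*, vol. 110, pp. 136–179, 2015.

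[7] C.-C. Wang and N. B. Shroff, "Beyond the butterfly — a graph-theoretic characterization of the feasibility of network coding with two simple unicast sessions," *IEEE International Symposium on Information Theory*, 2007.

[8] K. Cai, K. B. Letaief, P. Fan, and R. Feng, "On the solvability of 2-pair unicast networks — a cut-based characterization," arXiv:1007.0465, 2010.

[9] S. Shenvi and B. K. Dey, "A simple necessary and sufficient condition for the double unicast problem," arXiv:0909.5268, 2009.

[10] R. Krauthgamer and R. Mosenzon, "Exact flow sparsification requires unbounded size," arXiv:2207.07363, 2022.

[11] C. Thomassen, "The 2-linkage problem for acyclic digraphs," *Discrete Mathematics*, vol. 55, pp. 73–87, 1985.
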